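# ON THE RANDOMIZED SOLUTION OF LARGE LINEAR SYSTEMS THAT CONTRACT IN TWO NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many matrix-vector multiplications are needed to solve an $n\times n$ system $x=Bx+b$ when $\|(I-B)^{-1}\|_2$ is polynomial in $n$. If we know only that $\|B\|_2\le1$, a positive power of $n$ is known to be necessary, even with randomization. We prove that this fails once we also know that $\|B\|_p\le1$ for one fixed $p\ne2$. A randomized algorithm then reaches residual $\varepsilon$ with
$$\exp\big(O(\sqrt{\ln n\,\ln\ln n})\big)\,\ln(2/\varepsilon)$$
multiplications by $B$ and $B^T$. Deterministic algorithms can need at least order $n^{1/4}$ for $\varepsilon=1/n$. Under the $\ell_p$ bound alone, with $p\neq 2$ fixed, we obtain $n^{O(\sqrt{|p-2|})+o(1)}\ln(2/\varepsilon)$. Arithmetic is exact, and only matrix-vector multiplications are counted.

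## TABLE OF CONTENTS

1. Introduction
2. Basic concepts
3. Two quadratic forms
4. Matrices of small width
5. Recovery of a quadratic form
6. The randomized algorithm
7. Comparison with deterministic algorithms
8. Open problems

## 1. INTRODUCTION

Traub and Woźniakowski [80] asked whether the classical iterations for $Ax=b$ can be beaten by an arbitrary algorithm using the same information. For $A=I-B$ with $\|B\|_2\le\rho<1$ their answer was negative. As long as the number of steps does not exceed $n$, successive approximation is optimal for the relative error, and the Chebyshev algorithm is optimal when $B$ is symmetric.

Later work enlarged the class of algorithms and reached similar conclusions. Nemirovsky and Yudin [83] and Chou [87] allow multiplication by adaptively chosen vectors. Braverman et al. [20], Dereziński, Epperly and Meyer [26], and Shamir [26] also allow randomization and the transpose.

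All these lower bounds concern orthogonally invariant classes. Traub and Woźniakowski showed by a tridiagonal example that invariance cannot simply be dropped. Their example has only $n-1$ unknown entries, so it does not tell us what happens for a large class defined by a norm. Do the classical iterations remain optimal for contractions in general, or is their optimality peculiar to the Euclidean norm?

Our main result is that one further $\ell_p$ bound removes the polynomial lower bounds. Fix $p\ne2$, however close to 2, and suppose that
$$\|B\|_2\le1,\qquad \|B\|_p\le1,\qquad \|A^{-1}\|_2\le n^{O(1)}.$$
Then a randomized algorithm reaches residual $\varepsilon$ with $n^{o(1)}\ln(2/\varepsilon)$ multiplications by $A$ and $A^T$. We assume nothing about sparsity, signs or the distribution of eigenvalues. If $B$ is symmetric, the Euclidean bound follows from the $\ell_p$ bound and the transpose is not needed. Randomization is indispensable: for $\|A^{-1}\|_2\le n$ and $\varepsilon=1/n$, deterministic algorithms need at least order $n^{1/4}$ multiplications, even for symmetric $B$.

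We also treat nonsymmetric matrices under the $\ell_p$ bound alone. Here the exponent of $n$ in our bound is $O(\sqrt{|p-2|})$. It tends to zero as $p$ approaches 2, although the true exponent at $p=2$ is positive. We do not prove a subpolynomial bound for this larger class.

The closest earlier algorithm is that of Jambulapati et al. [23]. They recover a preconditioner from polylogarithmically many multiplications when $A$ is symmetric and spectrally close to a graph Laplacian. Nonsymmetric M-matrices can be handled quickly when their entries are given; see Ahmadinejad et al. [19]. These results rest on diagonal dominance, which corresponds to $p=1$ or $p=\infty$. For $1<p<\infty$ there is no evident graph to recover. Our main task is to find a substitute for it.

The starting point is classical. For $p\ne2$ the isometries of $\ell_p^n$ are signed permutations (Lamperti [58]), and the range of a contractive projection, for $1<p<\infty$, is spanned by vectors with disjoint supports (Ando [66]). We prove a quantitative statement in this spirit, in two steps.

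First, we attach to $A$ two quadratic forms that precondition it. We show that they are stable under certain entrywise tensor powers. The reason is that the function $|t|^{p-2}t$ has nonzero Hermite coefficients of every odd order when $2<p\le3$.

Second, we show that every form with this stability is spectrally close to a sum of squares of sparse linear functionals. Such a sum can be recovered from few multiplications. For the recovery we follow the scheme of Jambulapati et al. [23].

The paper is arranged as follows. Section 2 defines the classes and the cost. Sections 3 and 4 carry out the two steps just described, and Section 5 gives the recovery procedure. Section 6 contains the main theorem and its corollaries. Section 7 proves the deterministic lower bound. Section 8 lists what remains open.

## 2. BASIC CONCEPTS

All matrices are real, and $n\ge2$. We write $\|\cdot\|_p$ for the $\ell_p$ norm and the induced matrix norm, and $p'$ for the conjugate exponent. For $1\le p\le\infty$ and $M\ge1$ let
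$$F(p,M)=\{A=I-B:\ \|B\|_p\le1,\ \ A\text{ is nonsingular},\ \ \|A^{-1}\|_2\le M\}.\tag{2.1}$$

Given $b$ with $\|b\|_2=1$, an *$\varepsilon$-approximation* is a vector $x$ with $\|Ax-b\|_2<\varepsilon$, where $0<\varepsilon\le1$. An algorithm knows $n,p,M,b$ and $\varepsilon$. It learns about $A$ only through *multiplications* $z\mapsto Az$ and $z\mapsto A^Tz$, with adaptively chosen vectors $z$. All other computation is exact and free.

The *deterministic index* $k^{\rm det}(F,\varepsilon)$ is the least number of multiplications with which a deterministic algorithm finds an $\varepsilon$-approximation for every $A\in F$ and every $b$. The *randomized index* $k^{\rm ran}(F,\varepsilon)$ is defined likewise, with probability of success at least $9/10$ for each $A$ and $b$. Both indices are at most $n$.

Throughout the paper,
$$\eta=\Big|\frac12-\frac1p\Big|,\qquad L=\ln(8nM),\qquad G=(nM)^{\eta}\,\frac L\eta\quad(p\ne2).\tag{2.2}$$
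The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

**Remark 2.1**

If $\|B\|_2\le\rho<1$ then $A\in F(2,1/(1-\rho))$. If $\|B\|_p\le\rho<1$ then $A\in F(p,\sqrt n/(1-\rho))$. Thus (2.1) covers the classes $F_4$ and $F_5$ of Traub and Woźniakowski [80] and their $\ell_p$ versions. ∎

**Remark 2.2**

Dereziński, Epperly and Meyer [26, Theorem 2.8] prove that randomized algorithms need order $\kappa\ln n$ multiplications to reach $\varepsilon=1/n$, once $n$ exceeds a fixed power of $\kappa$. Their hard matrices are symmetric with spectrum in $[-\kappa,-1]\cup[1,\kappa]$. The square of such a matrix, divided by $\kappa^2$, belongs to $F(2,\kappa^2)$. Hence for large $n$,
$$k^{\rm ran}(F(2,n),1/n)\ge n^{c}.\tag{2.3}$$
We use (2.3) only for comparison. ∎

**Example 2.1**

An $\ell_p$ bound leaves much freedom. Let $n=4^r$, and let $\mathcal E\subset\mathbb R^n$ be spanned by the $\sqrt n$ Walsh functions indexed by $(t,t^3)$, $t\in GF(2^r)$. Four such indices sum to zero only if they coincide in pairs. Therefore $\|f\|_4\le3^{1/4}\|f\|_2$ on $\mathcal E$, with norms normalized as averages.

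If $T$ is any Euclidean contraction with range in $\mathcal E$, then $3^{-1/4}T$ is a contraction in both $\ell_2$ and $\ell_4$. So is any convex combination of it with a doubly stochastic matrix. The admissible matrices $B$ thus include a scaled copy of every Euclidean contraction of order $\sqrt n$. ∎

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\langle X,Y\rangle=\operatorname{tr}XY$. A matrix has *width at most $N$* if it is a sum of matrices $aa^T$ in which each $a$ has at most $N$ nonzero entries. This is the factor width of Boman et al. [05]. These matrices form a closed convex cone.

A *field* is an $n$-tuple $\phi=(\phi_1,\dots,\phi_n)$ of vectors in a finite dimensional Euclidean space with norm $|\cdot|$. An ordinary vector is a field with scalar entries. We set
$$\|\phi\|_p=\|(|\phi_i|)_i\|_p,\qquad \langle\phi,\psi\rangle=\sum_i\langle\phi_i,\psi_i\rangle,\qquad (X\phi)_i=\sum_jX_{ij}\phi_j .$$
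For a positive definite matrix $W$ we write
$$W(\phi)=\sum_{i,j}W_{ij}\langle\phi_i,\phi_j\rangle .$$
This is the sum of $x^TWx$ over the coordinate vectors $x$ of $\phi$, so $W(\cdot)^{1/2}$ is a norm. Products and tensor products of fields are taken entrywise. For odd $\nu$ define
$$\phi^{[\nu]}_i=\phi_i^{\otimes\nu}/|\phi_i|^{\nu-1},\tag{2.4}$$
with the convention $0/0=0$. Note that $|\phi_i^{[\nu]}|=|\phi_i|$.

If $g$ is a standard Gaussian vector and $x_i=\langle\phi_i,g\rangle$, then
$$\mathbb E\,W(x)=W(\phi),\qquad \mathbb E\,W(x)^2\le3W(\phi)^2,\qquad \mathbb E\|x\|_p^p=\gamma_p\|\phi\|_p^p\quad(p<\infty),\tag{2.5}$$
where $\gamma_p$ depends only on $p$. The last identity embeds fields isometrically in $L_p$. It also gives the Marcinkiewicz–Zygmund inequality $\|X\phi\|_p\le\|X\|_p\|\phi\|_p$.

Finally, let $h_\nu$ be the orthonormal Hermite polynomials. For unit vectors $u$ and $v$,
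$$\mathbb E\,h_\nu(\langle u,g\rangle)\,h_\mu(\langle v,g\rangle)=\delta_{\nu\mu}\langle u,v\rangle^\nu.\tag{2.6}$$

## 3. TWO QUADRATIC FORMS

In this section $3/2\le p\le3$, $p\ne2$, and $A=I-B$ with $\|B\|_p\le1$. We fix an integer $J\ge0$ with $2^J\le8M$. We shall often use the inequality $\|X\|_2\le n^\eta\|X\|_p$.

Let
$$R_j=(I+2^jA)^{-1},\qquad A_J=A+2^{-J}I .$$
The Neumann series gives $\|R_j\|_p\le1$. Put $E_j=I-R_j=2^jAR_j$ for $0\le j\le J$, and put $E_{J+1}=I$. All these matrices commute. Define
$$W=\sum_{j=0}^{J+1}2^{-j}E_j^TE_j,\qquad V=\sum_{j=0}^{J+1}2^{-j}E_jE_j^T .\tag{3.1}$$

These are discrete versions of the interpolation norms of order $1/2$ associated with $A$ and $A^T$; compare Kato [61] and Komatsu [67]. Their eigenvalues lie in $[2^{-J-1},8n^{2\eta}]$, so their condition numbers are at most $e^{2L}$. Replacing $(A,p)$ by $(A^T,p')$ exchanges $W$ and $V$ and does not change $\eta$.

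We first show that the two forms precondition $A_J$.

**Lemma 3.1**

(i) For $0\le j\le J$ and all fields $\phi,\psi$ with values in the same space,
$$2^{-j}|\langle\psi,E_j\phi\rangle|\le\sqrt{2V(\psi)W(\phi)} .$$

(ii) The singular values of $V^{-1/2}A_JW^{-1/2}$ lie in $[n^{-\eta}/24,\ 7n^\eta]$.

**Proof**

(i) The resolvent identity gives
$$2^{-i}E_i-2^{-i-1}E_{i+1}=2^{-i-1}E_iE_{i+1}\qquad(i<J).$$
Also $2^{-J}E_J=2^{-J}E_JE_{J+1}$. Summing from $i=j$ we get
$$2^{-j}|\langle\psi,E_j\phi\rangle|\le\sum_{i=0}^J2^{-i}\|E_i^T\psi\|_2\|E_{i+1}\phi\|_2 .$$
Now apply the Cauchy–Schwarz inequality.

(ii) We have $A_J=E_0+E_0(I+A)E_0+2^{-J}I$ and $\|I+A\|_2\le3n^\eta$. Together with (i) this bounds the largest singular value by $\sqrt2+3n^\eta+2\le7n^\eta$.

The reciprocal of the smallest singular value is $\|W^{1/2}A_J^{-1}V^{1/2}\|_2$. It equals the norm of the block matrix with blocks
$$2^{-(i+j)/2}E_iA_J^{-1}E_j,\qquad 0\le i,j\le J+1 .$$
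For $i\le J$ we have $E_iA_J^{-1}=2^iR_iE_J$, while $E_{J+1}A_J^{-1}=2^JR_J$. In both cases $\|E_iA_J^{-1}\|_p\le2^{i+1}$. Using this for the smaller of $i$ and $j$, we see that block $(i,j)$ has Euclidean norm at most $4n^\eta2^{-|i-j|/2}$. The row and column sums of these bounds are at most $24n^\eta$. ∎

The next lemma uses the fact that the $R_j$ have norm at most one, and not merely bounded norm. For a field $\phi$ let $\phi^*_i=|\phi_i|^{p-2}\phi_i$. The map $\phi\mapsto\phi^*$ takes the unit sphere of $\|\cdot\|_p$ onto that of $\|\cdot\|_{p'}$. Its inverse is the same map with $p'$ in place of $p$.

**Lemma 3.2**

If $\|\phi\|_p=1$ then
$$G^{-C}W(\phi)\le V(\phi^*)\le G^CW(\phi).$$

**Proof**

By the symmetry between $(A,p)$ and $(A^T,p')$ it suffices to prove the second inequality. Put $\psi=\phi^*$, so that $\|\psi\|_{p'}=\langle\psi,\phi\rangle=1$. Let
$$Z=\sqrt{V(\psi)W(\phi)},\qquad e_j=\|E_j^T\psi\|_{p'},\qquad s=\max(2,p')\le2+6\eta .$$
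The last terms of (3.1) give $Z\ge2^{-J-1}\|\psi\|_2\|\phi\|_2\ge2^{-J-1}$.

We use the uniform convexity of $L_{p'}$ (Clarkson [36], Hanner [56]): if $3/2\le p'\le3$ and $u,v$ lie in the unit ball, then
$$\|(u+v)/2\|_{p'}\le1-c\|u-v\|_{p'}^{s}.$$
For $j\le J$ take $u=\psi$ and $v=R_j^T\psi$, and pair their midpoint with $\phi$. By Lemma 3.1(i),
$$c\,e_j^s\le\tfrac12\langle\psi,E_j\phi\rangle\le2^jZ .$$

If $e_j^2>2^{-J}$ then $e_j^2\le(8M)^{3\eta}e_j^s$. Otherwise $e_j^2\le2Z$. In either case $2^{-j}e_j^2\le CM^{3\eta}Z$. The same bound holds for $j=J+1$, since $e_{J+1}=1$. Therefore
$$V(\psi)\le n^{2\eta}\sum_{j=0}^{J+1}2^{-j}e_j^2\le C(J+2)\,n^{2\eta}M^{3\eta}\sqrt{V(\psi)W(\phi)} .$$
Since $J+2\le CL$, the lemma follows. ∎

We now come to the property that separates $p\ne2$ from $p=2$.

**Theorem 3.1**

For every field $\phi$ and every odd $\nu\ge1$,
$$W(\phi^{[\nu]})\le G^C\nu^4\,W(\phi),\qquad V(\phi^{[\nu]})\le G^C\nu^4\,V(\phi).$$

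**Proof**

By symmetry we may assume $2<p\le3$. Expand $f(t)=|t|^{p-2}t$ as $\sum_{\nu\text{ odd}}c_\nu h_\nu(t)$. The coefficient $c_1$ is the $p$-th absolute Gaussian moment, so $c_1\ge1$. Since $tf'(t)=(p-1)f(t)$, Gaussian integration by parts gives
$$c_{\nu+2}=\frac{p-1-\nu}{\sqrt{(\nu+1)(\nu+2)}}\;c_\nu .$$
Thus $|c_3|\ge(p-2)/\sqrt6$, and $|c_{\nu+2}/c_\nu|\ge(\nu-2)/(\nu+2)$ for $\nu\ge3$. The product telescopes, and we obtain
$$|c_\nu|\ge(p-2)/\nu^2\ge\eta/\nu^2\qquad(\nu\text{ odd}).\tag{3.2}$$

Let $\|\phi\|_p=1$, $\psi=\phi^*$ and $x_i=\langle\phi_i,g\rangle$. Apply Lemma 3.2 to the vector $x/\|x\|_p$. This gives
$$V(x^*)\le G^C\|x\|_p^{2(p-2)}W(x).$$
Minkowski's inequality yields $\mathbb E\|x\|_p^4\le3$, and $4(p-2)\le4$. Hence (2.5) and the Cauchy–Schwarz inequality give $\mathbb E\,V(x^*)\le G^CW(\phi)$. On the other hand, (2.6) shows that
$$\mathbb E\,V(x^*)=\sum_{\nu\text{ odd}}c_\nu^2\,V(\psi^{[\nu]}).$$
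Every term is nonnegative, so (3.2) implies
$$V(\psi^{[\nu]})\le G^C\nu^4\,W(\phi).\tag{3.3}$$

Finally, $(\phi^{[\nu]})^*=\psi^{[\nu]}$. By Lemma 3.2,
$$W(\phi^{[\nu]})\le G^CV(\psi^{[\nu]}),\qquad W(\phi)\le G^CV(\psi).$$
Combining (3.3) with the first of these proves the assertion for $W$. Combining it with the second proves the assertion for $V$. The normalizations are removed by homogeneity. ∎

## 4. MATRICES OF SMALL WIDTH

This section does not refer to $A$. We assume only that $W$ is an $n\times n$ positive definite matrix with condition number at most $e^{2L}$, where $L\ge\max(2,\ln n)$, and that for some $\Gamma\ge1$,
$$W(\phi^{[\nu]})\le\Gamma\nu^4\,W(\phi)\qquad\text{for all fields }\phi\text{ and all odd }\nu.\tag{4.1}$$
The bound on the condition number lets us discard small fields:
$$\mathbb E\|\xi\|_2^2\le e^{-2L}\|\phi\|_2^2\quad\Longrightarrow\quad \mathbb E\,W(\xi)\le W(\phi).\tag{4.2}$$
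Here $\xi$ may be fixed or random.

**Lemma 4.1**

Let $\phi$ be a field and $r_i=|\phi_i|$. Let $x,y,w$ be vectors with $|x_i|+|y_i|+|w_i|\le\mu r_i$, where $\mu\ge1$. Then
$$W(xyw/r^2)\le(\Gamma L)^C\mu^6\,\big(W(\phi)+W(x)+W(y)+W(w)\big).$$

**Proof**

First let $u$ be a vector with $|u_i|\le r_i$. Consider the field $\Phi_i=(\phi_i,u_i)$ and set $a_i=u_i/|\Phi_i|$. Then $a_i^2\le1/2$ and
$$u_i^3/r_i^2=|\Phi_i|\,\frac{a_i^3}{1-a_i^2}=\sum_{j\ge1}|\Phi_i|\,a_i^{2j+1}.$$
The $j$-th term is a coordinate vector of $\Phi^{[2j+1]}$, so (4.1) applies to it. The terms with $j>\lceil2L\rceil$ sum to at most $e^{-L}r_i$ in absolute value, so (4.2) applies to their sum. By the triangle inequality,
$$W(u^3/r^2)\le(\Gamma L)^C\big(W(\phi)+W(u)\big).$$
Apply this to $u=(x+\sigma y+\tau w)/\mu$ with $\sigma,\tau=\pm1$, and use the identity
$$24\,xyw=\sum_{\sigma,\tau}\sigma\tau\,(x+\sigma y+\tau w)^3 .\qquad∎$$

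The next lemma will let us reassemble a field from localized pieces.

**Lemma 4.2**

Let $\phi,\psi,z$ be fields such that $|\psi_i|\le|\phi_i|$ for all $i$, and $|z_i|=1$ whenever $\phi_i\ne0$. Then
$$W(\psi)\le(\Gamma L)^C\big(W(\psi\otimes z)+W(\phi\otimes z)+W(\phi)\big).$$

**Proof**

Take independent standard Gaussian vectors $g,g',g''$ and put
$$x_i=\langle z_i,g''\rangle\langle\psi_i,g'\rangle,\qquad y_i=\langle z_i,g''\rangle\langle\phi_i,g\rangle,\qquad w_i=\langle\phi_i,g\rangle .$$
With $r_i=|\phi_i|$, the mean of $x_iy_iw_i/r_i^2$ over $g$ and $g''$ is $\langle\psi_i,g'\rangle$. By convexity and (2.5),
$$W(\psi)\le\mathbb E\,W(xyw/r^2).$$

Let $\mu=1+\max_i(|x_i|+|y_i|+|w_i|)/r_i$. Each of $x_i/r_i$, $y_i/r_i$, $w_i/r_i$ is a product of at most two normal variables of variance at most one. Hence $\mathbb E\mu^{12}\le(CL)^{12}$.

The means of $W(x),W(y),W(w)$ are $W(\psi\otimes z),W(\phi\otimes z),W(\phi)$. Applying (2.5) to one Gaussian vector at a time, we see that each second moment is at most nine times the squared mean. Lemma 4.1 and the Cauchy–Schwarz inequality complete the proof. ∎

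We can now prove the structural result.

**Theorem 4.1**

Let $d\ge1$ be an integer and $N=1+d\lfloor8Ln^{1/d}\rfloor$. There is a matrix $S$ of width at most $N$ such that
$$W\preceq S\preceq(\Gamma L)^{Cd}\,W .$$

**Proof**

Say that $\phi$ *dominates $\psi$ at order $t$*, where $t\ge1$, if
$$\Big|\sum_ia_i\psi_i\Big|\le\Big|\sum_ia_i\phi_i\Big|$$
for every vector $a$ with at most $t$ nonzero entries. This implies $|\psi_i|\le|\phi_i|$. Domination is preserved when both fields are multiplied entrywise by the same vector.

Put $m=\lfloor8Ln^{1/d}\rfloor$. We show that for some $K_0=(\Gamma L)^C$ the following holds for $h=0,1,\dots,d$.

> $(*)$ If $\phi$ has at most $n^{h/d}$ nonzero entries and dominates $\psi$ at order $1+hm$, then $W(\psi)\le K_0^hW(\phi)$.

For $h=0$ both fields are supported on a single index, and $(*)$ is clear. Let $h\ge1$ and assume $(*)$ for $h-1$.

(i) *Choice of a few indices.* We build a set $\Lambda$ of indices, starting from the empty set. Let $\phi_i'$ be the component of $\phi_i$ orthogonal to all $\phi_l$ with $l\in\Lambda$. Call $i$ *active* if $|\phi_i'|>e^{-L}|\phi_i|$. For active $i$ let
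$$v_i=\phi_i'/|\phi_i'|,\qquad P_i=\{j\text{ active}:\ |\langle v_i,v_j\rangle|\ge1/2\}.$$
While some $P_i$ has more than $n^{(h-1)/d}$ elements, add $i$ to $\Lambda$ and recompute.

Such a step multiplies $|\phi_j'|$ by at most $\sqrt3/2$ for every $j\in P_i$, and increases no $|\phi'_j|$. An index can therefore belong to the chosen set $P_i$ at most $8L$ times. At most $n^{h/d}$ indices are ever active. Hence the process stops with
$$|\Lambda|\le m,\qquad |P_i|\le n^{(h-1)/d}\quad\text{for all active }i.\tag{4.3}$$

(ii) *Removal of the part determined by $\Lambda$.* Write $\phi-\phi'=X\phi$, where the nonzero columns of $X$ are indexed by $\Lambda$. By orthogonality,
$$W(X\phi)+W(\phi')=W(\phi).$$
The matrix $X^TWX$ is positive semidefinite and supported on $\Lambda\times\Lambda$. Domination therefore gives $W(X\psi)\le W(X\phi)$. Moreover, $\phi'$ dominates $\psi'=\psi-X\psi$ at order $1+(h-1)m$.

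Let $\phi''$ and $\psi''$ be obtained from $\phi'$ and $\psi'$ by setting the inactive entries to zero. By (4.2), the value of $W$ on each discarded part is at most $W(\phi)$. Thus
$$W(\phi'')\le4W(\phi),\qquad W(\psi)^{1/2}\le2W(\phi)^{1/2}+W(\psi'')^{1/2}.\tag{4.4}$$
If no index is active, this already proves $(*)$.

(iii) *Localization.* Let $\ell=\lceil6L\rceil$. For a standard Gaussian vector $g$ and active $i$ put
$$\chi_i=\langle v_i,g\rangle^{2\ell}\big/\big(\mathbb E\langle v_i,g\rangle^{4\ell}\big)^{1/2},$$
and put $\chi_i=0$ otherwise. Let $z_i$ denote $\chi_i$ regarded as an element of the space of polynomials of degree at most $2\ell$, with the Gaussian inner product. Then $|z_i|=1$ for active $i$, and $W(\xi\otimes z)=\mathbb E\,W(\chi\xi)$ for every field $\xi$.

Expand the normalized monomial $t^{2\ell}$ as $\sum_{j\le\ell}\beta_jh_{2j}(t)$, where $\sum\beta_j^2=1$. By (2.6) and (4.1),
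$$W(\phi''\otimes z)=\sum_{j\le\ell}\beta_j^2\,W\big((\phi'')^{[2j+1]}\big)\le\Gamma(2\ell+1)^4\,W(\phi'').\tag{4.5}$$

For each $g$ choose an active index $i$ that maximizes $\chi_i$. Split $\chi=\chi^{\rm in}+\chi^{\rm out}$ into its parts inside and outside $P_i$. We claim that $\chi^{\rm out}$ is small. For real $a$ and $b$,
$$(ab)^{2\ell}\le\Big(\frac{a+b}2\Big)^{4\ell}+\Big(\frac{a-b}2\Big)^{4\ell}.$$
Hence $\mathbb E\,\chi_i\chi_j\le2(3/4)^{2\ell}$ whenever $|\langle v_i,v_j\rangle|<1/2$. Since $\chi_j\le\chi_i$ for the maximizing index $i$,
$$\mathbb E(\chi_j^{\rm out})^2\le\sum_{i:\ j\notin P_i}\mathbb E\,\chi_i\chi_j\le2n(3/4)^{2\ell}\le e^{-2L}.$$
By (4.2), both $\mathbb E\,W(\chi^{\rm out}\phi'')$ and $\mathbb E\,W(\chi^{\rm out}\psi'')$ are at most $W(\phi'')$.

For every $g$ the pair $\chi^{\rm in}\phi''$, $\chi^{\rm in}\psi''$ satisfies the hypothesis of $(*)$ for $h-1$, by (4.3). Consequently
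$$
\begin{aligned}
W(\psi''\otimes z)&\le2K_0^{h-1}\,\mathbb E\,W(\chi^{\rm in}\phi'')+2W(\phi'')\\
&\le4K_0^{h-1}\big(W(\phi''\otimes z)+W(\phi'')\big)+2W(\phi'').
\end{aligned}
$$
Now apply Lemma 4.2 to $\phi'',\psi'',z$, and use (4.4) and (4.5). We get
$$W(\psi)\le(\Gamma L)^CK_0^{h-1}W(\phi),$$
with $C$ independent of $K_0$ and $h$. This proves $(*)$.

(iv) *Duality.* Let $K=K_0^d$. Suppose that the compact convex set $\{Y:W\preceq Y\preceq KW\}$ contains no matrix of width at most $N$. By separation there is a symmetric $Z$ such that $\langle Z,Y\rangle<0$ on this set, while $a^TZa\ge0$ whenever $a$ has at most $N$ nonzero entries.

Split $W^{1/2}ZW^{1/2}=Z_+-Z_-$ into its positive and negative parts. Let $\phi$ and $\psi$ be fields with Gram matrices $W^{-1/2}Z_+W^{-1/2}$ and $W^{-1/2}Z_-W^{-1/2}$. Then $\phi$ dominates $\psi$ at order $N$. But
$$KW(\phi)-W(\psi)=K\operatorname{tr}Z_+-\operatorname{tr}Z_-=\max_{W\preceq Y\preceq KW}\langle Z,Y\rangle<0 .$$
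This contradicts $(*)$ for $h=d$. ∎

## 5. RECOVERY OF A QUADRATIC FORM

We show that a matrix close to one of small width can be approximated from few multiplications, provided a rough approximation is known. The quality of the result does not depend on the quality of the rough approximation. Only the cost does.

The proof is a matrix multiplicative weights argument (Arora and Kale [07]). It adapts the recovery method of Jambulapati et al. [23] to the dictionary of all sparse vectors.

**Lemma 5.1**

Let $K,\kappa,N\ge1$ and $0<\delta\le1/2$ be given, together with a positive definite matrix $S_0$. Let $U$ be an unknown symmetric matrix such that
$$\kappa^{-1}S_0\preceq U\preceq\kappa S_0,$$
and suppose that $U\preceq S_*\preceq KU$ for some $S_*$ of width at most $N$. With at most $N\big(2K\kappa\ln(n/\delta)\big)^C$ multiplications by $U$ one can find a matrix $\widetilde U$ which, with probability at least $1-\delta$, satisfies
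$$U\preceq\widetilde U\preceq200K\,U .$$

**Proof**

Write $\bar X=S_0^{-1/2}XS_0^{-1/2}$. Let $\mathcal A$ be the set of matrices $S\preceq K\kappa S_0$ of width at most $N$. It contains $S_*$. For $S\in\mathcal A$ define the block diagonal matrix
$$D(S)=\frac1{9K\kappa}\operatorname{diag}\big(\bar S-9K\bar U,\ \ \bar U-9\bar S\big).$$
Its norm is at most one. Let $q$ be the least odd integer with $q\ge72K\kappa^2\ln(2en)$, and let $T=q^2$.

We choose $S_1,\dots,S_T\in\mathcal A$ in turn. At step $t$ put
$$X_t=I+\frac1{2T}\sum_{s<t}D(S_s),\qquad X_t^{q-1}=\operatorname{diag}(Y_1,Y_2),\qquad \Sigma_a=S_0^{-1/2}Y_aS_0^{-1/2}.$$
Note that $X_t\succeq I/2$. Since $q-1$ is even, a Gaussian vector with covariance $\Sigma_a$ can be generated with $(q-1)/2$ multiplications by $U$. For $a=1,2$ generate
$$m=\lceil C(N\ln n+\ln(T/\delta))\rceil$$
such vectors, and let $\widehat\Sigma_a$ be the average of their outer products. One more multiplication per vector gives $\langle U,\widehat\Sigma_a\rangle$. Let $S_t$ be the element of $\mathcal A$ of least Frobenius norm satisfying
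$$\langle S_t,\widehat\Sigma_1\rangle\le K\langle U,\widehat\Sigma_1\rangle,\qquad \langle S_t,\widehat\Sigma_2\rangle\ge\langle U,\widehat\Sigma_2\rangle.\tag{5.1}$$
It exists because $S_*$ satisfies (5.1).

On a fixed subspace of dimension at most $N$, the quadratic forms of $\widehat\Sigma_a$ and $\Sigma_a$ agree within a factor of 3, except with probability $2e^{-cm}$. This is the standard bound on the extreme singular values of a Gaussian matrix; see Davidson and Szarek [01]. Apply it to all coordinate subspaces of dimension $\min(N,n)$ and to the $n$ lines spanned by an orthonormal basis of eigenvectors of $U$. With probability at least $1-\delta$ it holds for all of them at all steps. Then (5.1) implies
$$\langle S_t,\Sigma_1\rangle\le9K\langle U,\Sigma_1\rangle,\qquad\langle U,\Sigma_2\rangle\le9\langle S_t,\Sigma_2\rangle,$$
and hence
$$\langle X_t^{q-1},D(S_t)\rangle\le0.\tag{5.2}$$

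Expand $\operatorname{tr}X_{t+1}^q$ in the increment $D(S_t)/2T$. The linear terms are nonpositive by (5.2). By Hölder's inequality for traces, a product containing $j$ increments contributes at most
$$(2T)^{-j}\operatorname{tr}X_t^{q-j}\le T^{-j}\operatorname{tr}X_t^q .$$
Therefore
$$\operatorname{tr}X_{t+1}^q\le\big((1+1/T)^q-q/T\big)\operatorname{tr}X_t^q\le(1+1/T)\operatorname{tr}X_t^q,$$
and $\operatorname{tr}X_{T+1}^q\le2en$.

Let $S$ be the average of $S_1,\dots,S_T$. Then $X_{T+1}=I+D(S)/2$, so
$$D(S)\preceq\frac{4\ln(2en)}q\,I\preceq\frac1{18K\kappa^2}\,I .$$
Since $I/\kappa\preceq\bar U$, this gives $S\preceq(9K+\frac12)U$ and $U\preceq18S$. Take $\widetilde U=18S$. The number of multiplications is at most $2mqT$. ∎

## 6. THE RANDOMIZED ALGORITHM

To multiply by the forms (3.1) we must solve shifted systems, and to solve these we need the forms. We break this circle by halving the shift one step at a time.

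**Theorem 6.1**

Let $3/2\le p\le3$, $p\ne2$, and let $G$ be given by (2.2). For every integer $d\ge1$,
$$k^{\rm ran}(F(p,M),\varepsilon)\le G^{Cd}\big(n^{1/d}+\ln(2/\varepsilon)\big).$$

**Proof**

Let $J_*=\lceil\log_2(4M)\rceil$. For $0\le J\le J_*$ write $W_J$ and $V_J$ for the forms (3.1). By Theorems 3.1 and 4.1 there is $K=G^{Cd}$ such that each of these forms $W$ satisfies $W\preceq S\preceq KW$ for some $S$ of width at most $N=1+d\lfloor8Ln^{1/d}\rfloor$. Put $K_1=1800K$.

For $J=0,1,\dots,J_*$ in turn we construct explicit matrices with
$$W_J\preceq\widetilde W_J\preceq K_1W_J,\qquad V_J\preceq\widetilde V_J\preceq K_1V_J .\tag{6.1}$$
Call a matrix *available* if it and its transpose can be applied to any vector with $G^{Cd}$ multiplications by $A$ and $A^T$. All approximations below have error at most $e^{-C'L}$, where $C'$ is a sufficiently large absolute constant.

(i) *If (6.1) holds for $J$, then approximations to $R_J$ and $R_{J+1}$ are available.*

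Let $Z=\widetilde V_J^{-1/2}A_J\widetilde W_J^{-1/2}$ and $\sigma=7n^\eta$. By Lemma 3.1(ii), the singular values of $Z$ lie in $[1/(24n^\eta K_1),\ \sigma]$. We have
$$R_J=2^{-J}\,\widetilde W_J^{-1/2}Z^{-1}\widetilde V_J^{-1/2},\qquad Z^{-1}=\sigma^{-2}\sum_{i\ge0}(I-\sigma^{-2}Z^TZ)^iZ^T .$$
Also $\widetilde W_J,\widetilde V_J\succeq2^{-J-1}I$. Truncating the series after $G^{Cd}$ terms therefore gives an available approximation $\widehat R_J$.

Next,
$$R_{J+1}=R_J(2I-R_J)^{-1}=\sum_{i\ge1}2^{-i}R_J^i .$$
Truncate after $O(L)$ terms and substitute $\widehat R_J$. Since $\|R_J\|_p\le1$ and $\|\widehat R_J\|_p\le3/2$, the substitution changes the sum by at most $8\|\widehat R_J-R_J\|_p$. This proves (i).

These procedures use only $A$, $A^T$ and the explicit matrices in (6.1). They do not call the procedures of earlier stages, so their cost does not compound. An approximation to $R_0=\sum_{i\ge0}2^{-i-1}B^i$ is available from the start.

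(ii) *Stage $J$.* Suppose that (6.1) holds at all earlier stages. By (i), approximations to $R_0,\dots,R_J$ are available. Substitute them in the formula for $W_J$ and multiply by two. Since $W_J\succeq2^{-J-1}I$, we obtain an available symmetric matrix $U$ with
$$W_J\preceq U\preceq3W_J .$$
Hence $U\preceq S_*\preceq3KU$ for some $S_*$ of width at most $N$.

Put $W_{-1}=\widetilde W_{-1}=I$. To pass from $W_{J-1}$ to $W_J$ we replace the term $2^{-J}I$ by
$$2^{-J}(I-R_J)^T(I-R_J)+2^{-J-1}I .$$
Thus $\frac12W_{J-1}\preceq W_J\preceq5n^{2\eta}W_{J-1}$. We may therefore apply Lemma 5.1 with $3K$ in place of $K$ and with
$$S_0=\widetilde W_{J-1},\qquad \kappa=15n^{2\eta}K_1,\qquad \delta=\frac1{20(J_*+1)} .$$
Its output $\widetilde W_J$ satisfies
$$W_J\preceq U\preceq\widetilde W_J\preceq600K\,U\preceq K_1W_J .$$
We construct $\widetilde V_J$ in the same way. With probability at least $9/10$ all stages succeed. Together they use at most $n^{1/d}G^{Cd}$ multiplications. If an earlier failure makes (5.1) infeasible, the algorithm stops.

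(iii) *Solution.* Let $J=J_*$ and $P=2^J\widehat R_J$. Since $\|A^{-1}\|_2\le M$ and $2^J\ge4M$, we have $\|R_J\|_2\le1/3$. Hence
$$\|I-AP\|_2=\|R_J+2^JA(R_J-\widehat R_J)\|_2\le1/2 .$$
Starting from $x=0$, the iteration $x\leftarrow x+P(b-Ax)$ produces an $\varepsilon$-approximation in $\lfloor\log_2(1/\varepsilon)\rfloor+1$ steps. Each step costs $G^{Cd}$ multiplications. ∎

When a Euclidean bound is also known, interpolation lets us move $p$ as close to 2 as we wish. This gives our main result.

**Theorem 6.2**

Let $1\le p\le\infty$, $p\ne2$, and
$$Q=(L/\eta)^C\exp\Big(C\sqrt{\ln n\,\ln(L/\eta)}\Big).$$
Then
$$k^{\rm ran}\big(F(2,M)\cap F(p,M),\,\varepsilon\big)\le Q\ln(2/\varepsilon).$$
For fixed $p$ and $M=n^{O(1)}$ we have $Q=\exp\big(O(\sqrt{\ln n\,\ln\ln n})\big)$.

**Proof**

A real matrix has the same $\ell_p$ norm over $\mathbb R$ and over $\mathbb C$. For $p<\infty$ this follows from (2.5), and for $p=\infty$ from the row sum formula. The Riesz–Thorin theorem therefore gives $\|B\|_q\le1$ for every $q$ between 2 and $p$.

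Choose such a $q$ with $|1/2-1/q|=\min(\eta,1/(3L))$. Then $3/2\le q\le3$, and the value of $G$ for $q$ is at most $(L/\eta)^C$. Apply Theorem 6.1 to $F(q,M)$ with
$$d=\Big\lceil\sqrt{\ln n/\ln(L/\eta)}\,\Big\rceil.\qquad∎$$

For symmetric matrices one norm suffices, and the structural result applies to $A$ itself.

**Corollary 6.1**

Let $1\le p\le\infty$, $p\ne2$, and let $Q$ be as in Theorem 6.2, with $C$ sufficiently large.

(i) On the symmetric matrices in $F(p,M)$, a randomized algorithm finds an $\varepsilon$-approximation, with probability at least $9/10$, from $Q\ln(2/\varepsilon)$ multiplications by $A$ alone.

(ii) Every such matrix satisfies $A\preceq S\preceq QA$ for some $S$ of width at most $Q$.

**Proof**

For symmetric $B$ the Euclidean norm is the spectral radius, which is at most $\|B\|_p$. Thus Theorem 6.2 gives (i).

For (ii), take $q$ and $d$ as in the proof of that theorem, and take $J=J_*$. Then $V=W$ and $0\prec A\preceq A_J\preceq\frac54A$. By Lemma 3.1(ii), $W$ and $A$ agree within absolute constant factors. Now apply Theorems 3.1 and 4.1. ∎

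**Corollary 6.2**

Fix $p\ne2$ and $a\ge0$. As $n\to\infty$,
$$k^{\rm ran}(F(p,n^a),\varepsilon)\le n^{C\sqrt{(1+a)\eta}+o(1)}\ln(2/\varepsilon).$$

**Proof**

If $(1+a)\eta>1/6$, use the trivial bound $n$. Otherwise $G=n^{(1+a)\eta+o(1)}$, and we apply Theorem 6.1 with $d=\lceil((1+a)\eta)^{-1/2}\rceil$. ∎

**Remark 6.1**

Let
$$e(p)=\limsup_{n\to\infty}\frac{\ln k^{\rm ran}(F(p,n),1/n)}{\ln n}.$$
Corollary 6.2 shows that $e(p)\to0$ as $p\to2$ with $p\ne2$, whereas $e(2)>0$ by (2.3). The exponent is therefore discontinuous at the Euclidean norm.

For finite $n$ the dependence on $1/\eta$ cannot be removed. Indeed, if $\|B\|_2\le\rho$ and $\eta\le(1-\rho)/\ln n$, then $\|B\|_p\le n^\eta\rho\le1$ holds automatically. ∎

## 7. COMPARISON WITH DETERMINISTIC ALGORITHMS

No deterministic algorithm attains the bound of Theorem 6.2, even when $B$ is symmetric and contracts in every $\ell_p$ norm. We use a resisting oracle in the manner of Nemirovsky and Yudin [83]. Rotations are not at our disposal, so we replace them by the rounding argument of Beck and Fiala [81].

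**Theorem 7.1**

Let $F$ be the class of symmetric matrices that belong to $F(p,M)$ for all $1\le p\le\infty$. If $m\ge2$ is an integer with
$$n\ge2m^4,\qquad M\ge m^2,\qquad \varepsilon\le c\,m^{-3/2},$$
then $k^{\rm det}(F,\varepsilon)\ge m-1$. In particular, $k^{\rm det}(F,1/n)\ge c\,n^{1/4}$ for $M=n$ and large $n$.

**Proof**

Take $m$ disjoint groups of $w=2m^3$ indices, numbered $0,\dots,m-1$. Let $1_\ell$ be the indicator vector of group $\ell$. We shall choose vectors $\sigma_\ell$ supported on group $\ell$, with entries in $[-1,1]$ and with sum zero. Put $\rho=1-m^{-2}$ and
$$B=\frac\rho{2w}\sum_{|\ell-\ell'|=1}\big(1_\ell1_{\ell'}^T+\sigma_\ell\sigma_{\ell'}^T\big).$$
This matrix is symmetric and nonnegative, with row sums at most $\rho$. Hence $\|B\|_p\le\rho$ for all $p$, and $A=I-B\in F$. Fix $\sigma_0$ with entries $\pm1$ on group 0, and let $b=\sigma_0/\sqrt w$.

Consider an algorithm that multiplies by $z_1,\dots,z_{m-2}$ and returns $z_{m-1}$. When $z_s$ is announced, choose $\sigma_s$ to be a vertex of the polytope of vectors that are supported on group $s$, have entries in $[-1,1]$, and are orthogonal to $1_s,z_1,\dots,z_s$. Every $\sigma_\ell$ with $\ell\ge s$ will be orthogonal to $z_s$. Thus $Az_s$ is determined by $\sigma_0,\dots,\sigma_s$, and the answers are consistent with the final matrix.

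A vertex has at most $s+1\le m$ entries in its group that differ from $\pm1$. Therefore
$$1-m^{-2}\le a_\ell\le1,\qquad\text{where }a_\ell=\|\sigma_\ell\|_2^2/w .$$
Define $u_{-1}=0$, $u_0=1$ and
$$u_{\ell+1}=\frac2{\rho a_\ell}\,u_\ell-u_{\ell-1}\qquad(0\le\ell\le m-2).$$
The coefficient lies in $[2,2+8m^{-2}]$. The differences $u_\ell-u_{\ell-1}$ are therefore nondecreasing, and they grow by a factor of at most $1+8/m$ per step. Hence $0<u_\ell\le e^8m$ for $0\le\ell\le m-1$.

Let $y=\sum_\ell(u_\ell/a_\ell)\sigma_\ell$. The recurrence says that $Ay$ is a multiple of $\sigma_{m-1}$, which is orthogonal to the output $z_{m-1}$. Thus
$$\|Az_{m-1}-b\|_2\ge\frac{|y^Tb|}{\|y\|_2}=\frac{\sqrt w}{\|y\|_2}\ge c\,m^{-3/2}.\qquad∎$$

## 8. OPEN PROBLEMS

For nonsymmetric matrices our subpolynomial bound needs the Euclidean hypothesis. Without it we lose a power of $nM$ in passing between $\ell_p$ and $\ell_2$, and Corollary 6.2 is informative only when $p$ is near 2. We believe that this loss comes from the proof.

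**Conjecture 8.1**

For every fixed $p\ne2$, $\ k^{\rm ran}(F(p,n),1/n)=n^{o(1)}$. ∎

For fixed $p\in(1,\infty)$ with $p\ne2$, we do not know whether $Q$ in Theorem 6.2 can be replaced by a power of $L$. Its size comes from the $d$ levels of the induction in Theorem 4.1. For the same range of $p$, we do not know whether multiplications by $A^T$ can be avoided when $A$ is not symmetric.

Finally, we have counted only multiplications. As described, the choice of $S_t$ in (5.1) is a semidefinite program with $\binom nN$ blocks, so we make no claim about running time. It would be valuable to have an algorithm with the same number of multiplications and with combinatory complexity close to linear in $n$.
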